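# Stochastic Stability of Piecewise Lipschitz Recursions Driven by Sources with Block Densities, and Applications in Quantization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recursion driven by a stationary source has an invariant probability measure if its state is tight on average and its update is continuous. Yüksel extended this to discontinuous updates under regularity conditions on the law of the source given its infinite past. We show that, for piecewise Lipschitz updates whose switching set is thin in the source variable, it suffices that finite blocks of the source have densities. The source may be perfectly predictable. Our theorem also contains Yüksel's existence results and, for ergodic sources, replaces tightness by a necessary and sufficient condition. For piecewise affine systems whose switching hyperplanes all involve the source, we determine the sources for which tightness always implies stability: they are those for which no nontrivial finite linear combination of samples has an atom. Finally, a contracting threshold quantizer driven by a nonconstant scalar Gaussian source with a spectral density, band-limited or not, has a unique stationary solution, which attracts every initial state.

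## 1. Introduction

Let $\{X_k, k\in\mathbb Z\}$ be a stationary source with values in $\mathbb X=\mathbb R^n$, let $\mathbb S\subset\mathbb R^d$ be nonempty and closed, and let a Borel map $F:\mathbb X\times\mathbb S\to\mathbb S$ generate the states

$$S_{k+1}=F(X_k,S_k).\tag{1.1}$$

Countable alphabets and finite or uniformly discrete state spaces are special cases. We write $y_{[i,j]}$ for $(y_k)_{i\le k\le j}$.

An initial state $S_0$ is *causal* if its conditional law given the whole source depends only on $X_{(-\infty,-1]}$. Initial states independent of the source are causal. The pair $(X_{(-\infty,k]},S_k)$ is then a Markov chain [12, 19]. Following Yüksel [19], we call (1.1) *stochastically stable* if this chain has an invariant probability measure whose first marginal is the law of the source. We ask when this is so, and when the averages

$$\frac1N\sum_{k=0}^{N-1}f(X_k,S_k)\tag{1.2}$$

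converge to a limit that forgets the initial state.

We use two conditions, each required of some causal initial state. The first is the tightness condition of [19],

$$\lim_{M\to\infty}\limsup_{T\to\infty}\frac1T\sum_{k=0}^{T-1}P(|S_k|\ge M)=0.\tag{1.3}$$

The second is weaker:

$$\limsup_{T\to\infty}\frac1T\sum_{k=0}^{T-1}P(|S_k|\le M)>0\quad\text{for some }M<\infty.\tag{1.4}$$

The main result of [19] is that (1.3) implies stability if $\mathbb S$ is uniformly discrete, if $F$ is continuous in the state, or if a quasi-continuity hypothesis holds. That hypothesis has two parts. The law of the next sample must depend continuously on the infinite past. Moreover, given any past and state, the probability of landing within $\epsilon$ of the discontinuity set must be at most $K\epsilon$.

This excludes a standard input to a feedback quantizer. Consider $\Delta$-modulation with a leaky integrator,

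$$S_{k+1}=\alpha\big(S_k+q(X_k-S_k)\big),\qquad q(y)=\Delta 1_{\{y\ge0\}}-\Delta 1_{\{y<0\}},\quad 0<\alpha<1.\tag{1.5}$$

If the source is Gaussian and band-limited, then $X_0$ is a function of its past. Its conditional law is a point mass, which can sit on the discontinuity.

Weak stationary solutions of continuous recursions are constructed by averaging in [1]; see also [7, 12]. For discontinuous systems, the quasi-Feller method [13, 2, 3], anticipated by Gersho [10], uses the randomness of a single transition to avoid the discontinuities. Recent results for dependent noise assume regular conditional laws [17], autoregressive noise [9], or Lipschitz maps [8]. For deterministic interval maps, Pires [18] obtains an invariant measure when orbits do not connect discontinuities.

We borrow the averaging construction from [1], and from [18] the idea that a set which orbits cannot keep revisiting carries no invariant mass. The new step is a dimension count. Each visit to the switching set imposes a constraint, and the initial state has only $d$ degrees of freedom. Too many visits therefore force a finite block of the source into a null set. We obtain the following results.

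- **Theorem 2.3**, the main result, derives stability from (1.3) for piecewise Lipschitz systems with a thin switching set, assuming only that blocks of the source have densities. It also contains the existence theorems of [19], without their continuity assumption on the source and without the bound $K\epsilon$. Under the same hypotheses and for ergodic sources, (1.4) is necessary and sufficient.
- **Theorem 2.4** gives the exact condition on the source for the class of piecewise affine systems whose switching hyperplanes involve the source.
- **Theorems 3.3 and 3.4** concern contracting feedback quantizers. If, in addition, the source cannot be predicted with exponential accuracy from a coarsely quantized past, all trajectories approach a finite random set. For threshold quantizers and scalar Gaussian sources with a nonzero spectral density, this set is a single point.

Kieffer [15] proved almost sure convergence of time averages for a class of quantizers that includes linear DPCM, and Kieffer and Dunham [16] treated countable state spaces. Theorem 3.3(iii) is a statement of that kind. We have not compared its hypotheses on the source with those of [15], and we claim no priority for the convergence of averages as such. Counting itineraries, and deducing that an attractor is finite because it avoids the discontinuities, are ideas from the theory of deterministic piecewise contractions [5, 6, 14].

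Section 2 treats existence, Section 3 asymptotic mean stationarity and ergodicity, and Section 4 applications. The standard facts (A1)–(A5) are stated in the Appendix.

## 2. Stochastic stability of discontinuous non-Markovian systems

Let $\mu$ be the completed law of the source on $\Omega=\mathbb X^{\mathbb Z}$, let $\theta$ be the left shift, and let $p(\cdot|z)$ be the law of $X_0$ given $X_{(-\infty,-1]}=z$. The letter $C$ denotes constants that may change from line to line.

A *stationary solution* is a stationary process $(X_k,S_k)_{k\in\mathbb Z}$ with $X\sim\mu$ that satisfies (1.1). Stability is equivalent to the existence of a stationary solution with $S_0$ causal. Indeed, in such a solution $X_1$ has law $p(\cdot|X_{(-\infty,0]})$ given $(X_{(-\infty,0]},S_0)$, so the law of this pair is invariant. Conversely, in the stationary chain $S_1$ is a function of $(X_0,S_0)$, while $X_{[1,\infty)}$ is drawn using $X_{(-\infty,0]}$ alone. After a shift, this is causality.

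Writing $g^-=E_\mu[g\,|\,X_{(-\infty,-1]}]$, causality means that

$$E[g(X)\phi(S_0)]=E[g^-(X)\phi(S_0)]\tag{2.1}$$

for all bounded measurable $g$ and $\phi$. It suffices to check this for continuous $\phi$.

### 2.1. Relaxed solutions

Let $\bar{\mathbb S}=\mathbb S\cup\{\infty\}$ be the one-point compactification, and let $\Gamma(x)$ be the closure in $\bar{\mathbb S}^2$ of the graph of $F(x,\cdot)$. A *relaxed solution* is a stationary $\mathbb X\times\bar{\mathbb S}$-valued process $(X_k,S_k)_{k\in\mathbb Z}$ such that $X\sim\mu$, $S_0$ is causal, and $(S_0,S_1)\in\Gamma(X_0)$ almost surely.

**Lemma 2.1.** *Under (1.4) there is a relaxed solution with $P(S_0\in\mathbb S)>0$. Under (1.3) there is one with $P(S_0\in\mathbb S)=1$.*

**Proof.** Run (1.1) from the given initial state and put $S_k=\infty$ for $k<0$. Let $\bar P_T$ be the average over $0\le t<T$ of the laws of $(X_{t+k},S_{t+k})_{k\in\mathbb Z}$. These measures on $\Omega\times\bar{\mathbb S}^{\mathbb Z}$ have first marginal $\mu$ and the second factor is compact, so they are tight. Let $\bar P$ be a weak limit along a sequence $T_j\to\infty$. Under (1.4), choose the sequence to realize the upper limit. The measure $\bar P$ is shift invariant and has first marginal $\mu$. Since $\{|s|\le M\}$ is closed in $\bar{\mathbb S}$, the portmanteau theorem gives the claims about $\bar P(S_0\in\mathbb S)$.

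For bounded $\mu$-measurable $g$ and continuous $\phi$ on $\bar{\mathbb S}^2$,

$$\int g(X)\phi(S_0,S_1)\,d\bar P_{T_j}\to\int g(X)\phi(S_0,S_1)\,d\bar P.\tag{2.2}$$

To see this, approximate $g$ in $L^1(\mu)$ by bounded continuous functions. The error is uniform in $j$ because the first marginal is fixed.

The conditional law of $S_t$ given the source depends only on $X_{(-\infty,t-1]}$. Thus (2.1) holds under every $\bar P_T$, and by (2.2) under $\bar P$.

Let $V$ range over a countable base of $\bar{\mathbb S}^2$. Let $G_V$ be the set of $x$ for which the graph of $F(x,\cdot)$ misses $V$; it is measurable by (A3). Let $\phi_V\ge0$ be continuous and positive exactly on $V$. The integral of $1_{G_V}(X_0)\phi_V(S_0,S_1)$ vanishes under every $\bar P_T$, hence under $\bar P$. So, almost surely, every basic neighbourhood of $(S_0,S_1)$ meets the graph of $F(X_0,\cdot)$. $\diamond$

### 2.2. Visits to the switching set

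We work under either of two assumptions. The first weakens those of [19].

**Assumption 2.1.** There is a Borel set $D\subset\mathbb X\times\mathbb S$ such that $F(x,\cdot)$ is continuous at $s$ whenever $(x,s)\notin D$. For almost every past $z=x_{(-\infty,-1]}$,

$$p\big(\{x:(x,s)\in D\}\,\big|\,z\big)=0\quad\text{for all }s\in\overline{F(x_{-1},\mathbb S)}.$$

The second does not involve the infinite past. It concerns systems of the form

$$F(x,s)=F_{Q(x,s)}(x,s),\tag{2.3}$$

with a Borel *selector* $Q:\mathbb X\times\mathbb S\to\mathbb U$, a countable set $\mathbb U$, and Borel *branches* $F_u:\mathbb X\times\mathbb S\to\mathbb S$. Let $D_\epsilon$ be the open set of points $(x,s)$ such that $Q$ is not constant on

$$\{(x',s')\in\mathbb X\times\mathbb S:\ |x'-x|<\epsilon,\ |s'-s|<\epsilon\}.$$

The *switching set* is $D=\bigcap_{\epsilon>0}D_\epsilon$. Note that

$$(x,s)\in D_\epsilon\ \Longrightarrow\ (x,s')\in D_{\epsilon+|s-s'|}.\tag{2.4}$$

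**Assumption 2.2.** The system has the form (2.3), and there are a locally finite measure $\lambda$ on $\mathbb X$ and a number $\gamma>0$ with the following properties.

(i) $Q$ takes finitely many values on each bounded set. On each bounded set, each $F_u(x,s)$ is Lipschitz in $s$, uniformly in $x$.

(ii) For every $R$ there is $C_R$ such that $\lambda\{x:(x,s)\in D_\epsilon\}\le C_R\epsilon^\gamma$ for $|s|\le R$ and $0<\epsilon\le1$.

(iii) For every $N$, the law of $X_{[0,N-1]}$ is absolutely continuous with respect to $\lambda^{\otimes N}$.

The basic example is a *threshold selector*. This is a function of the signs, in $\{-,0,+\}$, of finitely many expressions $\langle b_j,x\rangle-\psi_j(s)$, where $b_j\neq0$ and $\psi_j$ is Lipschitz on bounded sets. On $D_\epsilon$, for bounded $s$, one of these expressions is $O(\epsilon)$. So (ii) holds with $\gamma=1$ for any nondegenerate Gaussian $\lambda$, and also for Lebesgue measure if $n=1$. Condition (iii) then says that blocks of the source have Lebesgue densities.

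Given an input sequence $x$, a *free trajectory* is a sequence $s_{k+1}=F_{u_k}(x_k,s_k)$, $k\ge0$, with an arbitrary $s_0\in\mathbb S$ and arbitrary symbols $u_k\in\mathbb U$. It has a *tie* at time $k$ if $(x_k,s_k)\in D$.

**Lemma 2.2.** *Let Assumption 2.2 hold and put $m=\lfloor d/\gamma\rfloor+1$. For $\mu$-almost every input, every free trajectory has fewer than $m$ ties.*

**Proof.** Fix integers $N$ and $R$, symbols $u_0,\dots,u_{N-1}$, and times $0\le k_1<\dots<k_m<N$. Let $B_R=\{x\in\mathbb X:|x|\le R\}$. Let $E$ be the set of $x\in B_R^N$ for which some free trajectory with these symbols has $|s_k|\le R$ for $k<N$ and ties at $k_1,\dots,k_m$. There are countably many such choices, so by (iii) it suffices to prove that $E$ is $\lambda^{\otimes N}$-null.

Let $L\ge1$ be a Lipschitz constant for $F_{u_0},\dots,F_{u_{N-1}}$ on $\{|x|,|s|\le R+1\}$, and let $0<\epsilon\le L^{-N}$. Cover $\mathbb S\cap\{|s|\le R\}$ by at most $C\epsilon^{-d}$ open balls of radius $\epsilon$ centred in this set. For each centre $a_0$, let $a_k$ be the free trajectory from $a_0$ with the fixed symbols. It is a Borel function of $x_{[0,k-1]}$.

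If $x\in E$, choose a centre within $\epsilon$ of the corresponding $s_0$. By induction, $|a_k-s_k|<L^k\epsilon$ and $|a_k|\le R+1$ for $k<N$. Hence, by (2.4),

$$|a_{k_i}|\le R+1\quad\text{and}\quad(x_{k_i},a_{k_i})\in D_{L^N\epsilon},\qquad i=1,\dots,m.\tag{2.5}$$

For a fixed centre, integrate the indicator of (2.5) over $B_R^N$ in the order $x_{N-1},\dots,x_0$. Since $a_{k_i}$ depends only on earlier variables, (ii) bounds the integral over $x_{k_i}$ by $C_{R+1}(L^N\epsilon)^\gamma$. Every other variable contributes at most $\lambda(B_R)$. Summing over the centres, $E$ has outer measure at most $C\epsilon^{m\gamma-d}$, with $C$ independent of $\epsilon$. Since $m\gamma>d$, this tends to zero with $\epsilon$. $\diamond$

### 2.3. Existence of an invariant probability measure

**Theorem 2.3.** *Suppose that Assumption 2.1 or Assumption 2.2 holds.*

(i) *If (1.3) holds for some causal initial state, the system is stochastically stable.*

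(ii) *If the source is ergodic, the system is stochastically stable if and only if (1.4) holds for some causal initial state.*

**Proof.** Necessity in (ii) follows by starting from a causal stationary solution. For the other claims, take the relaxed solution of Lemma 2.1. We first show that

$$P\big(S_0\in\mathbb S,\ (X_0,S_0)\in D\big)=0.\tag{2.6}$$

Under Assumption 2.1, causality shows that this probability equals

$$E\big[1_{\{S_0\in\mathbb S\}}\,p(\{x:(x,S_0)\in D\}\,|\,X_{(-\infty,-1]})\big].$$

Since $(S_{-1},S_0)\in\Gamma(X_{-1})$, a finite $S_0$ lies in $\overline{F(X_{-1},\mathbb S)}$. So the expectation is zero.

Under Assumption 2.2, let $s\in\mathbb S$ and $(s,s')\in\Gamma(x)$. Take $s^j\to s$ with $F(x,s^j)\to s'$. Along a subsequence $Q(x,s^j)$ is a constant $u$, so $s'=F_u(x,s)\in\mathbb S$. Thus, on $\{S_0\in\mathbb S\}$, the sequence $(S_k)_{k\ge0}$ is almost surely a free trajectory. By Lemma 2.2 it has finitely many ties. By (A1), however, the event in (2.6) almost surely recurs infinitely often whenever it occurs. It is therefore null.

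In both cases $F(x,\cdot)$ is continuous at $s$ for $(x,s)\notin D$. So (2.6) gives $S_1=F(X_0,S_0)\in\mathbb S$ almost surely on $I=\{S_0\in\mathbb S\}$. The events $I$ and $\{S_1\in\mathbb S\}$ have equal probability, hence coincide almost surely. Thus $I$ is invariant, and under $P(\cdot|I)$ the process is stationary and satisfies (1.1).

Under $P(\cdot|I)$ the law of $X$ is shift invariant and absolutely continuous with respect to $\mu$. It equals $\mu$ in case (i), because $P(I)=1$, and in case (ii), because $\mu$ is ergodic. Applying (2.1) to $\phi1_{\mathbb S}$ shows that $S_0$ remains causal. $\diamond$

**Remark 2.1.** Theorem 2.3(i) contains the four existence theorems in Sections 2.2–2.5 of [19]. In the finite, uniformly discrete and continuous cases, Assumption 2.1 holds with $D=\emptyset$. In the quasi-continuous case, let $D$ be the closed set of [19]. For $s\in\overline{F(x_{-1},\mathbb S)}$, choose $s'\in F(x_{-1},\mathbb S)$ with $|s'-s|<\epsilon$. If $(x,s)\in D$, then $(x,s')$ is within $\epsilon$ of $D$, and this has conditional probability at most $K\epsilon$. Letting $\epsilon\to0$ gives Assumption 2.1. The continuity of $p(\cdot|z)$ in $z$ is not used.

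The inclusion is strict. In (1.5), $F(x,\cdot)$ maps $\mathbb R$ onto $\mathbb R$ and is discontinuous at $x$. For a Gaussian source whose spectral density is nonzero but vanishes on an interval, $p(\cdot|z)$ is a point mass by (A5). So Assumption 2.1 fails, and with it the hypothesis of [19], whereas Assumption 2.2 holds.

### 2.4. An exact condition on the source for piecewise affine systems

Let $\mathbb S=\mathbb R^d$. Call $F$ *transversal piecewise affine* if there are finitely many functions

$$\ell_j(x,s)=\langle b_j,x\rangle+\langle v_j,s\rangle-c_j,\qquad b_j\ne0,$$

such that $F$ agrees with an affine map on each set where their signs are constant.

**Theorem 2.4.** *For a stationary source, the following are equivalent.*

(a) *For every $N$ and every $(w_0,\dots,w_N)\neq0$, the law of $\sum_{i=0}^N\langle w_i,X_i\rangle$ has no atom.*

(b) *For every $d$, every transversal piecewise affine system on $\mathbb R^d$ that satisfies (1.3) is stochastically stable.*

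**Proof.** Assume (a). Take the sign vector as selector, the affine maps as branches, and $D=\bigcup_j\{\ell_j=0\}$. The proof of Theorem 2.3 used Assumption 2.2(ii) and (iii) only to know that, almost surely, all free trajectories have finitely many ties. We show that they have at most $d$.

Fix times $k_0<\dots<k_d$, indices $j_0,\dots,j_d$, and the symbols used before time $k_d$. The equations $\ell_{j_i}(x_{k_i},s_{k_i})=0$ take the form

$$\langle b_{j_i},x_{k_i}\rangle+g_i(x_{[0,k_i-1]})+\langle z_i,s_0\rangle=0,\qquad i=0,\dots,d,$$

with fixed affine functions $g_i$ and fixed vectors $z_i\in\mathbb R^d$. Choose $(t_0,\dots,t_d)\ne0$ with $\sum t_iz_i=0$. The corresponding combination of the equations is an affine equation in $x$ alone. If $i$ is the largest index with $t_i\ne0$, the coefficient of $x_{k_i}$ is $t_ib_{j_i}\ne0$. By (a), the equation holds with probability zero. A countable union over the choices proves (b).

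Now suppose that (a) fails. By stationarity there is

$$W_k=\sum_{i=0}^N\langle w_i,X_{k-i}\rangle-c,\qquad w_0\neq0,\quad P(W_0=0)>0.$$

We adapt the familiar example of a halving map without an invariant measure (see [18]). Let the state consist of a shift register holding the last $N$ inputs and a real coordinate $e_k$, with

$$e_{k+1}=\tfrac12e_k+1_{\{e_k\le W_k\le0\}}.$$

Here $W_k$ is computed from $X_k$ and the register. The switching functions $W$ and $W-e$ both have coefficient $w_0$ in $x$, so the system is transversal piecewise affine. Since $|e_k|\le|e_0|+2$, condition (1.3) holds from every constant initial state.

Suppose that a stationary solution exists. From $e_k\ge2^{-k}e_0$ we get $P(e_0<-\epsilon)\le P(e_0<-2^k\epsilon)$ for all $k$ and $\epsilon>0$. So $e_0\ge0$ almost surely. On $\{e_0>0\}$ we have $e_k=2^{-k}e_0\to0$, so this event is null by (A1). Hence $e_k=0$ for all $k$. But then $e_1=1_{\{W_0=0\}}$, which is nonzero with positive probability. This contradiction shows that (b) fails. $\diamond$

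**Remark 2.2.** For a scalar Gaussian source with spectral measure $\sigma$, the variance of $\sum w_kX_k$ is $\int|\sum w_ke^{\mathrm ikt}|^2\sigma(dt)$. So (a) holds exactly when $\sigma$ has infinite support. Taking a large finite support shows that Assumption 2.2(iii) cannot be restricted to blocks of any fixed length.

## 3. Asymptotic mean stationarity and ergodicity of contracting quantizers

We now consider feedback quantizers, whose next state is determined by the current state and the output:

$$U_k=Q(X_k,S_k),\qquad S_{k+1}=\Phi_{U_k}(S_k).\tag{3.1}$$

We call (3.1) *contracting* if $\mathbb U$ is finite and there are $C_0$ and $0<\alpha<1$ such that every composition of $k$ of the maps $\Phi_u:\mathbb S\to\mathbb S$ has Lipschitz constant at most $C_0\alpha^k$. A process is *asymptotically mean stationary* (AMS) if the Cesàro averages of its shifted laws converge on every Borel set [11].

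### 3.1. Paths and their descriptions

Assume that (3.1) is contracting. Put $\rho(s,s')=\sup\alpha^{-k}|\Phi(s)-\Phi(s')|$, where the supremum is over all $k\ge0$ and all $k$-fold compositions $\Phi$. Then $|s-s'|\le\rho(s,s')\le C|s-s'|$, and each $\Phi_u$ contracts $\rho$ by the factor $\alpha$.

Fix $o\in\mathbb S$ and let $R_0=\max_u\rho(\Phi_u(o),o)/(1-\alpha)$. Every free trajectory satisfies

$$\rho(s_k,o)\le\alpha^k\rho(s_0,o)+(1-\alpha^k)R_0.\tag{3.2}$$

So the compact set $\mathbb K=\{s:\rho(s,o)\le R_0+1\}$ is mapped into itself by every $\Phi_u$, and every trajectory enters it. For $\delta\le1$, it has a *$\delta$-net*: a subset of at most $C\delta^{-d}$ points whose open $\rho$-balls of radius $\delta$ cover $\mathbb K$.

A *path* on $[i,j]$ for an input $x$ is a sequence with $s_i\in\mathbb K$ and

$$s_{k+1}=\Phi_{u_k}(s_k),\qquad(x_k,s_k)\in\overline{Q^{-1}(u_k)},\qquad i\le k<j.$$

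Trajectories of (3.1) in $\mathbb K$ are paths, and a path obeys (3.1) except possibly at ties.

Let $A_N(\omega)$ be the set of endpoints of paths on $[-N,0]$ for the input $\omega$. These sets are nonempty, compact and decreasing in $N$. They have closed graphs, and so are measurable in $\omega$. Their intersection $A(\omega)$ is nonempty and depends only on $\omega_{(-\infty,-1]}$. By compactness,

$$A(\theta\omega)=\big\{\Phi_u(s):\ s\in A(\omega),\ (\omega_0,s)\in\overline{Q^{-1}(u)}\big\}.\tag{3.3}$$

The next lemma says that a rough description of the input locates the endpoint of a path accurately, up to a short list.

**Lemma 3.1.** *Let $0<\delta\le1$, let $j,N\ge0$ be integers, and let $y\in\mathbb X^N$. There is a set $\mathcal L(y)\subset\mathbb K$ with*

$$|\mathcal L(y)|\le C\delta^{-d}\sum_{i\le j}\binom Ni|\mathbb U|^i$$

*and the following property. Suppose that a path on $[0,N]$, for any input $x$, satisfies*

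$$|x_k-y_k|<\delta\quad\text{and}\quad(x_k,s_k)\notin D_\delta\tag{3.4}$$

*at all but at most $j$ times $k<N$. Then $|s_N-a|<\alpha^N$ for some $a\in\mathcal L(y)$.*

**Proof.** Let $\mathcal L(y)$ consist of the endpoints $a_N$ of all sequences $a_{k+1}=\Phi_{v_k}(a_k)$ such that $a_0$ lies in a fixed $\delta$-net and $v_k=Q(y_k,a_k)$ at all but at most $j$ times. Such a sequence is determined by $a_0$, the exceptional times, and the symbols at those times. This gives the bound.

Given the path, choose $a_0$ in the net with $\rho(a_0,s_0)<\delta$, and take $v_k=u_k$. Then $|a_k-s_k|<\alpha^k\delta$. When (3.4) holds, $Q$ is constant on a neighbourhood of $(x_k,s_k)$ that contains $(y_k,a_k)$. Hence $u_k=Q(y_k,a_k)$ at those times, and $a_N\in\mathcal L(y)$. $\diamond$

### 3.2. Sufficient conditions for asymptotic mean stationarity

A *grid* is a finite partition of $\mathbb X$ obtained as a product of partitions of the axes into intervals. We fix a point in each cell, and write $[x]$ for the point chosen in the cell of $x$.

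**Assumption 3.1.** For every grid, every $\kappa>0$, and all Borel sets $B_N(y)\subset\mathbb X$ with $\lambda(B_N(y))\le e^{-\kappa N}$,

$$\sum_{N\ge1}P\big(X_N\in B_N([X_0],\dots,[X_{N-1}])\big)<\infty.$$

This allows perfect prediction from the exact past, as the first case below shows.

**Lemma 3.2.** *Assumption 3.1 holds in each of the following cases.*

(i) *The source is Gaussian and the law of $X_0$ is at most $C\lambda$.*

(ii) *The law $p(\cdot|z)$ has a $\lambda$-density $f(\cdot|z)$, and $E\log^+f(X_0|X_{(-\infty,-1]})<\infty$.*

**Proof.** (i) By linear regression, $X_k=\xi_k+M_kX_N$ for $0\le k<N$, where the $M_k$ are matrices and $\xi$ is independent of $X_N$. Given $\xi$, the word $([X_0],\dots,[X_{N-1}])$ is determined by the signs of $O(N)$ affine functions of $X_N$. By (A4) it takes $O(N^n)$ values. So the $N$th probability is $O(N^ne^{-\kappa N})$.

(ii) The $N$th probability is at most $e^{-\kappa N/2}+P\big(f(X_0|X_{(-\infty,-1]})>e^{\kappa N/2}\big)$, which is summable. $\diamond$

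**Theorem 3.3.** *Let (3.1) be contracting, and let Assumptions 2.2 and 3.1 hold with the same $\lambda$.*

(i) *For almost every $\omega$, the set $A(\omega)$ is finite and $F(\omega_0,\cdot)$ maps it bijectively onto $A(\theta\omega)$. Every stationary solution has $S_0\in A(X)$ almost surely.*

(ii) *For almost every $\omega$ and every $s_0\in\mathbb S$, there is $a_0\in A(\omega)$ such that the trajectories from $s_0$ and $a_0$ have the same outputs from some time on. In particular $|s_k-a_k|=O(\alpha^k)$.*

(iii) *Let $f$ be bounded, Borel, and continuous in its last argument. Almost surely, the averages*
$$\frac1N\sum_{k<N}f(\theta^kX,U_{[k,\infty)},S_k)$$
*converge for all initial states. The process $(X_k,U_k)$ is AMS for every random initial state.*

**Proof.** Define the decreasing events

$$E_N=\{\omega:\ (\omega_0,s)\in D_{\alpha^N}\text{ for some }s\in A_N(\omega)\}.$$

*Step 1: almost surely, $\theta^N\omega\notin E_N$ for all large $N$.* Let $H$ be the binary entropy function. Choose $0<\eta<1/2$ such that

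$$\beta:=H(\eta)+\eta\log|\mathbb U|<\gamma\log(1/\alpha).$$

Choose an integer $T>m/\eta$, with $m$ as in Lemma 2.2. For $\delta\in\{1,\frac12,\frac13,\dots\}$, call a time $k$ *$\delta$-bad* for a path if $|\omega_k|\ge1/\delta$ or $(\omega_k,s_k)\in D_\delta$. Let $g_\delta(\omega)$ be the largest number of $\delta$-bad times $k<T$ of a path on $[0,T]$.

As $\delta\downarrow0$, $g_\delta$ decreases almost surely to a limit smaller than $m$. Otherwise we could choose paths along $\delta\to0$ with the same symbols, the same $m$ bad times, and convergent initial states. By (2.4), their limit would be a free trajectory with $m$ ties, contrary to Lemma 2.2.

Let $\mathcal I$ be the invariant $\sigma$-field. By conditional dominated convergence, for almost every $\omega$ there is a $\delta$ with $E[g_\delta|\mathcal I](\omega)<m$. Every time in $[T,N-T]$ lies in $T$ windows $[i,i+T)$ contained in $[0,N)$. So, by (A2), for all large $N$ the number of $\delta$-bad times $k<N$ of any path on $[0,N]$ is at most

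$$2T+\frac1T\sum_{i<N}g_\delta(\theta^i\omega)\le\eta N.\tag{3.5}$$

For each $\delta$, fix a grid in which the cells that meet $\{|x|<1/\delta\}$ have diameter less than $\delta$. Apply Lemma 3.1 with $j=\lfloor\eta N\rfloor$, and put

$$B_N(y)=\bigcup_{a\in\mathcal L(y)}\{x:(x,a)\in D_{2\alpha^N}\}.$$

By (A4) and Assumption 2.2(ii), $\lambda(B_N(y))\le C\delta^{-d}e^{\beta N}\alpha^{\gamma N}$ for large $N$, which decays exponentially. By Assumption 3.1 and the Borel–Cantelli lemma, almost surely and for each of our countably many $\delta$,

$$\omega_N\notin B_N([\omega_0],\dots,[\omega_{N-1}])\quad\text{for all large }N.\tag{3.6}$$

If $\theta^N\omega\in E_N$, some path on $[0,N]$ has $(\omega_N,s_N)\in D_{\alpha^N}$. For large $N$, (3.5), Lemma 3.1 and (2.4) then contradict (3.6).

*Step 2: neighbourhoods with a common output.* By Step 1 and (A1), $\bigcap_NE_N$ is null. Together with Step 1, this shows that the increasing events

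$$\Omega_t=\{\omega:\ \theta^k\omega\notin E_{t+k}\text{ for all }k\ge0\}$$

have a union of full measure. For every $\omega\in\Omega_t$:

$$\begin{gathered}\text{if }s\in A_t(\omega),\ s'\in\mathbb S\text{ and }\rho(s,s')<\alpha^t,\\ \text{the trajectories from }s\text{ and }s'\text{ have identical outputs.}\end{gathered}\tag{3.7}$$

Indeed, if the outputs agree before time $k$, then $|s_k-s_k'|<\alpha^{t+k}$. Also $s_k\in A_{t+k}(\theta^k\omega)$, so $(\omega_k,s_k)\notin D_{\alpha^{t+k}}$. Hence the outputs agree at time $k$.

On $\Omega_t$, the set $\{\omega_0\}\times A(\omega)$ misses $D$. So (3.3) becomes $A(\theta\omega)=F(\omega_0,A(\omega))$ almost surely.

*Step 3: proof of (i).* By (A1), for almost every $\omega$ there is a $t$ such that $\theta^{-i}\omega\in\Omega_t$ for infinitely many $i\ge0$. Since $\mathbb K$ is compact, there is $c_t$ such that every subset of $\mathbb K$ is covered by at most $c_t$ open $\rho$-balls of radius $\alpha^t$ centred in that subset. Apply this to $A(\theta^{-i}\omega)$. By (3.7), $A(\omega)$ is covered by $c_t$ balls of radius $\alpha^{t+i}$. Letting $i\to\infty$ gives $|A(\omega)|\le c_t$.

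Now $|A(\theta\omega)|\le|A(\omega)|$, and the two sides have the same law. They are therefore equal almost surely, and the map is a bijection.

In a stationary solution, apply (3.2) between times $-N$ and $0$ and let $N\to\infty$. This shows that all states lie in $\mathbb K$. Hence $S_0\in A_N(X)$ for every $N$.

*Step 4: proof of (ii).* Let $\Omega_{t,N}$ be the set of $\omega\in\Omega_t$ for which every point of $A_N(\omega)$ is at $\rho$-distance less than $\alpha^t$ from $A(\omega)$. By compactness, these sets cover $\bigcup_t\Omega_t$. By (A1), for almost every $\omega$ there is a pair $(t,N)$ with $\theta^k\omega\in\Omega_{t,N}$ for infinitely many $k\ge0$.

Given $s_0$, take such a $k$ at least $N$ steps after its trajectory has entered $\mathbb K$. Then $s_k\in A_N(\theta^k\omega)$, so $\rho(s_k,a)<\alpha^t$ for some $a\in A(\theta^k\omega)$. By (i), $a$ lies on the trajectory of some $a_0\in A(\omega)$. Now apply (3.7).

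*Step 5: proof of (iii).* Draw $\omega$ from $\mu$ and then $a$ uniformly from $A(\omega)$. By (i), the resulting law $\bar\mu$ is invariant under $(\omega,a)\mapsto(\theta\omega,F(\omega_0,a))$. Let $U(\omega,a)$ be the output sequence from $a$, and put

$$f_0(\omega,a)=f(\omega,U(\omega,a),a),\qquad f_j(\omega,a)=\sup_{|s-a|<1/j}\big|f(\omega,U(\omega,a),s)-f_0(\omega,a)\big|\quad(j\ge1).$$

By continuity, the $f_j$ with $j\ge1$ are measurable and decrease to zero. By (A2), the time averages of every $f_j$ converge $\bar\mu$-almost everywhere, and their limits tend to zero as $j\to\infty$. Since $A(\omega)$ is finite, this holds for almost every $\omega$ and every $a\in A(\omega)$.

By (ii), the $k$th term of the average in (iii) eventually differs from $f_0(\theta^k\omega,a_k)$ by at most $f_j(\theta^k\omega,a_k)$. So the averages converge. Taking for $f$ an indicator that ignores the state, and using bounded convergence, gives the AMS property. $\diamond$

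We do not claim that $(X_k,S_k)$ is AMS. From a constant initial state, $S_k$ stays in a countable set that the stationary laws need not charge.

### 3.3. Ergodicity for Gaussian sources

**Theorem 3.4.** *Let the source be scalar and Gaussian, with a spectral density that is not almost everywhere zero. Let (3.1) be contracting, with a threshold selector. Then the conclusions of Theorem 3.3 hold, and $A(\omega)$ is almost surely a single point. Consequently there is exactly one stationary solution. It is ergodic, its state is a function of the past of the source, and the limits in Theorem 3.3(iii) are constants that do not depend on the initial state.*

**Proof.** Take $\lambda$ to be Lebesgue measure, so that $\gamma=1$ and $m=d+1$. Theorem 3.3 applies by (A5) and Lemma 3.2. We may assume that $|\mathbb U|\ge2$ and that the thresholds have the form $x=\psi_j(s)$. Let $r_k$ be the correlation function of the source.

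*Step 1: the densities of $(X_{k_1},\dots,X_{k_m})$ are bounded uniformly over distinct times.* Otherwise there is a sequence of tuples along which the smallest eigenvalue of the covariance matrix tends to zero. Pass to a subsequence along which each difference $k_i-k_{i'}$ is constant or tends to $\pm\infty$. Since $r_k\to0$, the matrices converge to a block diagonal matrix whose blocks are covariance matrices of distinct samples. This limit is positive definite by (A5), a contradiction.

*Step 2: there are $C,c>0$ such that, for every deterministic sequence $h$ and every $N$,*

$$P(X+h\in E_N)\le Ce^{-cN}.\tag{3.8}$$

Put $Y=X+h$. Since $h$ is arbitrary and $X$ is stationary, it suffices to bound $P(\theta^NY\in E_N)$ for large $N$. Put

$$\delta=\alpha^{N/(d+2)},\qquad T=\Big\lfloor\frac{\log(1/\delta)}{2\log|\mathbb U|}\Big\rfloor.$$

Then $|\mathbb U|^T\le\delta^{-1/2}$, and $T$ is of exact order $N$.

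Suppose that, in a given window of at most $T$ consecutive times, some path has $(Y_k,s_k)\in D_\delta$ at $m$ times. Replace its state at the start of the window by a nearby point of a $\delta$-net, and keep its symbols. The resulting sequence $a_k$ belongs to a deterministic family of at most $C\delta^{-d}|\mathbb U|^T$ sequences, and $(Y_k,a_k)\in D_{2\delta}$ at $m$ times. By Step 1 and Assumption 2.2(ii), the probability of this is at most

$$C\delta^{-d}|\mathbb U|^TT^m\delta^m\le CN^m\delta^{1/2},$$

uniformly in $h$. A bounded number of windows cover $[0,N)$. So there is an integer $j$, independent of $N$ and $h$, with the following property: outside an event of probability at most $CN^m\delta^{1/2}$, every path on $[0,N]$ visits $D_\delta$ at most $j$ times before time $N$.

Write $Y_k=\xi_k+r_{N-k}X_N$ for $0\le k<N$, with $\xi$ independent of $X_N$. For $i\in\mathbb Z$, let $J_i=[i\delta,(i+1)\delta)$ and $y^i_k=\xi_k+r_{N-k}\,i\delta$. If $X_N\in J_i$, then $|Y_k-y^i_k|<\delta$ for all $0\le k<N$.

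Suppose that $X_N\in J_i$, that $\theta^NY\in E_N$, and that the exceptional event does not occur. Lemma 3.1 and (2.4) give $(X_N+h_N,a)\in D_{2\alpha^N}$ for some $a\in\mathcal L(y^i)$. Given $\xi$, this confines $X_N$ to a subset of $J_i$ of Lebesgue measure at most $C\delta^{-d}N^j\alpha^N$. The density $\varphi$ of $X_N$ satisfies $\sum_i\sup_{J_i}\varphi\le C/\delta$. Hence

$$P(\theta^NY\in E_N)\le CN^m\delta^{1/2}+CN^j\delta^{-d-1}\alpha^N=CN^m\delta^{1/2}+CN^j\delta,$$

which proves (3.8).

*Step 3: overloading the quantizer.* This step plays the role of a renovating event [4]. By (3.8), we can fix $t$ such that $P(X+h\in\Omega_t)>1/2$ for every $h$. Choose $l$ with $\alpha^l\operatorname{diam}_\rho\mathbb K<\alpha^t$.

Let $h_k=\operatorname{Cov}(X_k,Z)$, where $Z$ is a centred linear combination of $X_{-l},\dots,X_{-1}$. The covariance matrix of these samples is nonsingular, so $h_{-l},\dots,h_{-1}$ can be prescribed. Make them so large that, with probability greater than $1/2$,

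$$X_k+h_k>\max_j\max_{s\in\mathbb K}\psi_j(s)\qquad\text{for }-l\le k<0.$$

On this event all paths on $[-l,0]$ use the same symbols, so $\operatorname{diam}_\rho A(X+h)<\alpha^t$.

Thus $X+h$ belongs with positive probability to

$$\Omega^*=\{\omega\in\Omega_t:\operatorname{diam}_\rho A(\omega)<\alpha^t\}.$$

By (A5), the law of $X+h$ is equivalent to $\mu$, so $\mu(\Omega^*)>0$. By (3.7) and Theorem 3.3(i), $\operatorname{diam}_\rho A(\theta^k\omega)\to0$ almost everywhere on $\Omega^*$. By (A1), $A(\omega)$ is a single point almost everywhere on $\Omega^*$. Since $|A|$ is shift invariant and $\mu$ is ergodic, $|A|=1$ almost surely.

By Theorem 3.3(i), the only stationary solution is given by $\{S_k\}=A(\theta^kX)$. It is a factor of an ergodic source, so it is ergodic. By Step 5 of the preceding proof, the limits equal $\int f_0\,d\bar\mu$. $\diamond$

## 4. Applications

In this section the source is scalar, and $q:\mathbb R\to\mathbb R$ is a step function with finitely many steps.

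### 4.1. $\Delta$-modulation with arbitrary step sizes

Consider $S_{k+1}=S_k+q(X_k-S_k)$ on $\mathbb S=\mathbb R$. The values of $q$ need not be commensurable, so the reachable states need not be uniformly discrete.

**Theorem 4.1.** *Suppose that $q$ is positive near $+\infty$ and negative near $-\infty$. Then (1.3) holds for every stationary source and every constant initial state. If the source satisfies condition (a) of Theorem 2.4, the system is stochastically stable.*

**Proof.** Let $b=\max|q|$. Choose $a,c>0$ with $q\ge a$ on $[c,\infty)$ and $q\le-a$ on $(-\infty,-c]$. For $M>2b+c$, put $V_k=(|S_k|-M)^+$.

Suppose that $|X_k|\le M-b-c$. If $|S_k|\le M-b$, then $V_{k+1}=0$. Otherwise $|S_{k+1}|\le|S_k|-a$. Since also $V_{k+1}\le V_k+b$ for any value of $X_k$, we obtain

$$V_{k+1}-V_k\le-a1_{\{|S_k|\ge M+b\}}+(a+b)1_{\{|X_k|>M-b-c\}}.$$

Summing and taking expectations gives

$$\limsup_{T\to\infty}\frac1T\sum_{k<T}P(|S_k|\ge M+b)\le\Big(1+\frac ba\Big)P(|X_0|>M-b-c).$$

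This proves (1.3). The system is transversal piecewise affine, so Theorem 2.4 applies. $\diamond$

### 4.2. Linear systems with quantized feedback

For a matrix $G$ and vectors $b,c,v\in\mathbb R^d$, consider

$$S_{k+1}=GS_k+bX_k+cU_k,\qquad U_k=q(X_k+\langle v,S_k\rangle).\tag{4.1}$$

This form includes (1.5), linear DPCM, and $\Sigma\Delta$ modulators in error-feedback form.

**Theorem 4.2.** (i) *For any $G$, and any source satisfying condition (a) of Theorem 2.4, condition (1.3) implies that (4.1) is stochastically stable.*

(ii) *Suppose that $G$ has spectral radius less than one and that the source is Gaussian with a nonzero spectral density. Then (4.1) has a unique stationary solution $S^*$. Almost surely, for all initial states, $S_k-S^*_k\to0$ exponentially and the outputs eventually equal those of $S^*$. For bounded Borel $f$ that is continuous in the state, (1.2) converges almost surely to $Ef(X_0,S^*_0)$.*

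**Proof.** Part (i) is an instance of Theorem 2.4. For (ii), put

$$V_k=\sum_{i\ge0}G^ibX_{k-1-i},\qquad X_k'=X_k+\langle v,V_k\rangle,\qquad S'_k=S_k-V_k.$$

Then $S'_{k+1}=GS'_k+cU_k$ and $U_k=q(X'_k+\langle v,S'_k\rangle)$. This is a contracting quantizer with a threshold selector.

The Gaussian source $X'$ is obtained from $X$ by the filter $1+\sum_{i\ge0}\langle v,G^ib\rangle z^{i+1}$. This function is analytic near the closed unit disc and is not identically zero, so it has finitely many zeros on the unit circle. Hence $X'$ has a nonzero spectral density, and Theorem 3.4 applies.

Its conclusion holds for all initial states simultaneously, and so for $S_0-V_0$. Adding $V_k$ back gives uniqueness and attraction. Since $X$ is ergodic, the averages converge to the stated limit by the argument of Step 5 in the proof of Theorem 3.3. $\diamond$

## 5. Conclusion

For piecewise Lipschitz systems with a thin switching set, block densities suffice to pass from tightness to an invariant probability measure. No randomness given the infinite past is needed. For transversal piecewise affine systems we have found the exact condition on the source. We do not know the exact condition for the piecewise Lipschitz class, or whether Assumption 3.1 can be removed from Theorem 3.3.

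## Appendix A. Standard facts

**(A1)** (Poincaré recurrence.) If $\theta$ preserves a probability measure, almost every point of a measurable set returns to that set infinitely often. In particular, a measurable $g\ge0$ vanishes almost everywhere on $\{g\circ\theta^k\to0\}$.

**(A2)** (Birkhoff's theorem.) For integrable $g$, $N^{-1}\sum_{k<N}g\circ\theta^k\to E[g|\mathcal I]$ almost surely.

**(A3)** The projection of a Borel subset of a product of Polish spaces is measurable for the completion of every Borel probability measure.

**(A4)** For fixed $n$, $N$ affine functions on $\mathbb R^n$ have $O(N^n)$ sign vectors. For $0<\eta\le1/2$, $\sum_{i\le\eta N}\binom Ni\le e^{NH(\eta)}$, where $H(\eta)=-\eta\log\eta-(1-\eta)\log(1-\eta)$.

**(A5)** Let $X$ be a scalar stationary Gaussian process with a spectral density that is not almost everywhere zero. Its correlations tend to zero, it is ergodic, and any finite set of distinct samples has a nonsingular covariance matrix. If the density vanishes on an interval, $X_0$ is almost surely a function of its past (Kolmogorov–Szegő). If $Z$ is a centred finite linear combination of samples and $h_k=\operatorname{Cov}(X_k,Z)$, then the law of $X+h$ has density $\exp(Z-\frac12\operatorname{Var}Z)$ with respect to that of $X$ (Cameron–Martin).

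## References

[1] V. Anantharam and T. Konstantopoulos, Stationary solutions of stochastic recursions describing discrete event systems, *Stochastic Process. Appl.* 68 (1997), 181–194; correction, ibid. 80 (1999).

[2] J.-G. Attali, Ergodicity of a certain class of non Feller models: applications to ARCH and Markov switching models, *ESAIM Probab. Stat.* 8 (2004).

[3] J.-G. Attali, A route to Harris ergodicity for non-Feller Markov kernels, arXiv:2606.23222.

[4] A. A. Borovkov and S. G. Foss, Stochastically recursive sequences and their generalizations, *Siberian Adv. Math.* 2 (1992), 16–81.

[5] H. Bruin and J. H. B. Deane, Piecewise contractions are asymptotically periodic, *Proc. Amer. Math. Soc.* 137 (2009).

[6] E. Catsigeras, P. Guiraud, A. Meyroneinc and E. Ugalde, On the asymptotic properties of piecewise contracting maps, arXiv:1108.1501.

[7] H. Crauel, *Random Probability Measures on Polish Spaces*, Taylor & Francis, 2002.

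[8] B. Figliaggi, E. Matias and T. Pereira, Stationary random iterations of Lipschitz maps: a generalized displacement condition for the existence of invariant structures, arXiv:2610.33829.

[9] B. Gerencsér and M. Rásonyi, On stochastic stability of systems driven by red noise, arXiv:2608.09589.

[10] A. Gersho, Stochastic stability of delta modulation, *Bell System Tech. J.* 51 (1972).

[11] R. M. Gray and J. C. Kieffer, Asymptotically mean stationary measures, *Ann. Probab.* 8 (1980).

[12] M. Hairer, Ergodic properties of a class of non-Markovian processes, arXiv:0708.3338.

[13] O. Hernández-Lerma and J. B. Lasserre, *Markov Chains and Invariant Probabilities*, Birkhäuser, 2003.

[14] S. Jain and C. Liverani, Piecewise contractions, arXiv:2404.02371.

[15] J. C. Kieffer, Stochastic stability for feedback quantization schemes, *IEEE Trans. Inform. Theory* 28 (1982).

[16] J. C. Kieffer and J. G. Dunham, On a type of stochastic stability for a class of encoding schemes, *IEEE Trans. Inform. Theory* 29 (1983).

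[17] S. Kuksin and A. Shirikyan, Mixing for dynamical systems driven by stationary noises, arXiv:2502.11699.

[18] B. Pires, Invariant measures for piecewise continuous maps, arXiv:1603.02542.

[19] S. Yüksel, On stochastic stability of a class of non-Markovian processes and applications in quantization, arXiv:1612.06988.
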